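# LOWER BOUNDS FOR LEARNING THE ERROR DISTRIBUTION IN CONCAVE PRODUCTION MODELS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bounds are derived on how well the error distribution can be learned when the production function is an unknown monotone concave function with fixed positive bounds. There are $N$ firms, and their $n$ inputs have a bounded density on a cube. For symmetric log-concave errors whose scale is bounded above and below, the minimax error in Kolmogorov distance is $\max\{N^{-1/2},N^{-2/(n+2)}\}$, up to a logarithmic factor. A fixed bound on the Fisher information changes $2/(n+2)$ to $4/(n+4)$. Root-$N$ estimation is possible exactly when $n\le2$ in the first case and $n\le4$ in the second. Standard normal errors can be tested against symmetric unimodal alternatives at distance of order $N^{-1/2}$ exactly when $n\le4$.

## 1. INTRODUCTION

Nonparametric production analysis dispensed with functional forms for the technology long before it dispensed with them for the disturbances. Hanoch and Rothschild (1972) stopped short of estimation rather than specify an error distribution. Varian (1985) and Banker and Maindiratta (1992) took measurement error to be normal. Allon *et al.* (2007) proved consistency of concave maximum likelihood estimation for general symmetric, strictly log-concave errors. To avoid normality in testing as well, they suggested comparing the fitted errors with a hypothesized distribution by the Kolmogorov–Smirnov (KS) statistic, using its tabulated critical values.

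Such a comparison presumes that the error distribution can be learned to order $N^{-1/2}$ although the technology is unknown. In this paper we maintain concavity and determine how far that presumption can be justified. With two inputs it holds for a suitable estimator. With three inputs it fails for every estimator, and the best worst-case rate is essentially $N^{-2/5}$. For $n\ge2$ the exponent is $2/(n+2)$, which also governs the estimation of convex deterministic frontiers (Korostelev *et al.*, 1995).

There is a substantial literature on sufficient conditions for root-$N$ behavior of residual distributions. Akritas and Van Keilegom (2001) treat one regressor, and Müller *et al.* (2009) and Neumeyer and Van Keilegom (2010) treat several. Müller *et al.*, for example, require a Hölder continuous error density and a regression function of smoothness above $3n/2$, so that two derivatives allow only one input. Drees *et al.* (2019) study irregular errors in boundary regression with one regressor.

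The closest lower bounds known to us concern the error variance. For regression functions with two derivatives they have order $N^{-8/(n+8)}$ with random inputs (Robins *et al.*, 2009; Shen *et al.*, 2020) and $N^{-4/n}$ on a lattice (Cai *et al.*, 2009). They rule out root-$N$ estimation only when $n>8$. Our bounds differ in three respects. First, they apply from $n=3$, or from $n=5$ when the Fisher information is bounded. Second, they are attained up to a logarithmic factor, so these thresholds are exact. Third, they show that higher-order bias correction cannot improve the exponent of a suitable plug-in estimator.

The lower bound hides a rapid oscillation in the error density, an idea taken from deconvolution (Carroll and Hall, 1988; Fan, 1991). The additional difficulty is that the blur comes from the unknown technology, and is therefore shared by neighboring firms. Comparing those firms may reveal the oscillation. We show that it cannot reveal its *sign*.

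Our results are asymptotic, and the least favorable densities depend on $N$. Our estimators search over large finite sets, and we make no claim about their computational cost.

Section 2 sets out the model and proves the upper bound. Section 3 constructs two indistinguishable error distributions. Section 4 gives the resulting rates and the result on testing normality, and Section 5 concludes. Appendix A verifies the properties of the two densities. Appendix B proves the testing result.

## 2. MAXIMUM LIKELIHOOD ESTIMATION OF THE ERROR DISTRIBUTION

Let $\Xi:=[1,2]^n$. Let $\mathcal F$ consist of the non-negative, nondecreasing, concave functions $f$ on $\mathbb R^n_+$ with $f(0)=0$ and $1\le f\le2$ on $\Xi$. We observe inputs $x_i$ and outputs $y_i$, where

$$z_i:=\ln y_i=m(x_i)+\varepsilon_i,\qquad m:=\ln f,\quad f\in\mathcal F,\quad i=1,\dots,N. \tag{1}$$

Fix $D\ge1$ and $L\ge5$. We always assume (A.1) below, and state when we use the other two conditions.

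- **(A.1)** The $x_i$ are iid on $\Xi$ with a density bounded by $D$. The $\varepsilon_i$ are iid and independent of the inputs, with density $g$ and distribution function $G$.
- **(A.2)** The density $g$ is even and nonincreasing on $[0,\infty)$.
- **(A.3)** The density $g$ is log-concave, and $1/L\le g(0)\le L$.

The Fisher information of $g$ is $4\int\{(\sqrt g)'\}^2$ if $\sqrt g$ is absolutely continuous, and is infinite otherwise. For $4\le I\le\infty$, let $\mathcal G(I)$ be the set of densities satisfying (A.2) and (A.3) with information at most $I$. Thus $I=\infty$ imposes no further restriction. Writing $\|\cdot\|$ for the sup-norm, define

$$R(N,I):=\inf_{\hat G}\ \sup_{f\in\mathcal F,\ g\in\mathcal G(I)}\mathbb E\|\hat G-G\|.$$

The estimator may use the input distribution. We shall compare this risk with

$$r:=J^{n/(n+4)}N^{-4/(n+4)},\qquad J:=\min\{I,N^{2/(n+2)}\}. \tag{2}$$

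Positive constants $c,C$ depend only on $n,D,L$ and may change between occurrences. We take $N$ larger than such a constant and put $\lambda:=\ln N$. The centered normal density with standard deviation $\sigma$ is $\varphi_\sigma$, and $\varphi,\Phi$ refer to the standard normal. Hellinger distance is $H(g,q):=\|\sqrt g-\sqrt q\|_2$.

A supergradient $p$ of $f\in\mathcal F$ at $x\in\Xi$ satisfies $p\ge0$ and $p^Tx\le f(x)\le2$. Hence $\mathcal F$ is uniformly bounded and uniformly Lipschitz on $\Xi$. By Bronshtein's (1976) entropy bound for such concave functions, for $0<a\le1$ there is a set $\mathcal M_a\subset\{\ln f:f\in\mathcal F\}$ that approximates every $m$ within $a$ uniformly on $\Xi$, with

$$\ln|\mathcal M_a|\le Ca^{-n/2}. \tag{3}$$

### 2.1. Two Inequalities

**Lemma 2.1** *Let $g$ be an even log-concave density and $q$ any even density. For all real $t$ and $d$,*

$$\left|\tfrac12\{G(t+d)+G(t-d)\}-G(t)\right|\le8H^2(g(\cdot+d),q).$$

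**Proof** Both sides are even in $d$, so let $d>0$. Put $p_k:=G(t+kd)-G(t+(k-1)d)$. This sequence is log-concave, because convolution preserves log-concavity. Grouping into intervals cannot increase Hellinger distance, so

$$H^2(g,g(\cdot+d))\ge\sum_k(\sqrt{p_k}-\sqrt{p_{k+1}})^2.$$

Suppose $p_1<p_0$, and put $\rho:=p_1/p_0$. Then $p_{k+1}\le\rho p_k$ for all $k\ge0$. Consequently the sum is at least

$$\frac{1-\sqrt\rho}{1+\sqrt\rho}\sum_{k\ge0}(p_k-p_{k+1})=\frac{p_0-p_1}{(1+\sqrt\rho)^2}\ge\frac{p_0-p_1}{4}.$$

If $p_1>p_0$, reverse the sequence. Thus the left side of the lemma, which equals $|p_1-p_0|/2$, is at most $2H^2(g,g(\cdot+d))$.

Since $\sqrt g$ is a mixture of indicators of centered intervals, the distance between two translates of $g$ is nondecreasing in their separation. The triangle inequality and reflection give

$$H(g,g(\cdot+d))\le H(g(\cdot-d),g(\cdot+d))\le2H(g(\cdot+d),q).\qquad\square$$

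The next argument is standard in minimum complexity estimation, which goes back to Barron and Cover (1991).

**Lemma 2.2** *Let $\gamma$ range over a finite set, with penalties satisfying $\sum_\gamma e^{-\pi(\gamma)}\le1$. Let $\ell_1,\dots,\ell_{N_1}$ be iid loss functions with $\mathbb Ee^{-\ell_1(\gamma)}\le e^{-d(\gamma)}$. If $\hat\gamma$ minimizes $\sum_i\ell_i(\gamma)+\pi(\gamma)$, then for every $\gamma$,*

$$\mathbb E\,d(\hat\gamma)\le\mathbb E\ell_1(\gamma)+\pi(\gamma)/N_1.$$

**Proof** Bounding one term by the sum over all candidates gives

$$\mathbb E\exp\Big\{N_1d(\hat\gamma)-\sum_i\ell_i(\hat\gamma)-\pi(\hat\gamma)\Big\}\le1.$$

Replace the minimized criterion by its value at $\gamma$, and apply Jensen's inequality. □

### 2.2. The Estimator

Given an estimate $\hat m$ based on the first $N_1:=\lfloor N/2\rfloor$ firms, let $\hat G$ be the empirical distribution function of the numbers $\pm(z_i-\hat m(x_i))$, $i>N_1$. Put $\Delta:=\hat m-m$. The conditional mean of $\hat G$ is

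$$\bar G(t):=\tfrac12\mathbb E_x\{G(t+\Delta(x))+G(t-\Delta(x))\},$$

and the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\mathbb E\|\hat G-\bar G\|\le CN^{-1/2}. \tag{4}$$

We obtain $\hat m$ by fitting the technology and the error density jointly. See Baraud *et al.* (2017) for related joint estimators.

**Proposition 2.1** *There is an estimate $\hat m$, using neither $I$ nor the input distribution, such that $\mathbb E\|\bar G-G\|\le C(r+N^{-3/5})$ for all $f\in\mathcal F$ and $g\in\mathcal G(I)$.*

**Proof** Let $s:=\sqrt g$. For $0<a\le1$, put $s_a(t):=\sup_{|d|\le a}s(t+d)$. For $|d|\le a$ we have

$$\|s_a-s(\cdot+d)\|_2^2\le\min\{2La,Ia^2\}. \tag{5}$$

The first bound holds because $s_a\ge s(\cdot+d)$ and $\int s_a^2=1+2ag(0)$. The second follows from $s_a(t)-s(t+d)\le\int_{t-a}^{t+a}|s'|$ and the Cauchy–Schwarz inequality.

We next approximate $s_a$ from above. Since $g(2L)\le1/(4L)\le g(0)/4$, log-concavity gives $s_a^2(t)\le L2^{-(t-1)/L}$ for $t\ge2L+1$. Use this envelope for $t>N^{1/5}$. Monotone functions with values in $[0,1]$ can be covered by $e^{C/\eta}$ brackets of $L^2$ size $\eta$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to $s_a/\sqrt L$, with the uniform measure on $[0,N^{1/5}]$ and $\eta=N^{-2/5}$. We obtain a fixed set of at most $\exp(CN^{2/5})$ even functions, one of which satisfies

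$$u\ge s_a,\qquad\|u-s_a\|_2^2\le CN^{-3/5}.$$

Let $\mathcal Q$ be the set of corresponding densities $q=u^2/\|u\|_2^2$. For the function $u$ just chosen and $|d|\le a$, we have $g(\cdot+d)\le Cq$ and $H(g(\cdot+d),q)\le2\|u-s(\cdot+d)\|_2$. With a bounded density ratio, chi-square divergence is at most a constant times $H^2$. The Kullback–Leibler divergence therefore satisfies

$$\mathrm{KL}(g(\cdot+d),q)\le C\big(\min\{a,Ia^2\}+N^{-3/5}\big). \tag{6}$$

Now maximize $\sum_{i\le N_1}\ln q(z_i-m'(x_i))-2\pi_j$ over $q\in\mathcal Q$, $m'\in\mathcal M_{2^{-j}}$ and $1\le j\le\log_2N$, where $\pi_j:=\ln(2^j|\mathcal M_{2^{-j}}||\mathcal Q|)$. Lemma 2.2 applies with

$$\ell_i=\tfrac12\ln\frac{g(\varepsilon_i)}{q(z_i-m'(x_i))},\qquad d(m',q)=\tfrac12\mathbb E_xH^2\big(g(\cdot+m'(x)-m(x)),q\big).$$

Together with Lemma 2.1, (3) and (6), it gives, for each $a=2^{-j}$,

$$\mathbb E\|\bar G-G\|\le C\big(\min\{a,Ia^2\}+a^{-n/2}/N+N^{-3/5}\big).$$

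Choose $a$ within a factor of two of $(NJ)^{-2/(n+4)}$. □

## 3. INDISTINGUISHABLE ERROR DISTRIBUTIONS

### 3.1. Random Concave Technologies

Fix a smooth function $\psi\ge0$ that vanishes outside $(-1,1)^n$ and whose integer translates sum to one. Let $h=h_N\to0$ with $h^{-n}\le N^2$, and put $\delta:=h^2/\lambda$. Let $\Psi(x)$ be the vector of those functions $\psi_j(x):=\psi(x/h-j)$, $j\in\mathbb Z^n$, that do not vanish identically on $\Xi$. It has at most $Ch^{-n}$ coordinates. At each $x\in\Xi$ they sum to one, and at most $2^n$ are nonzero.

Let $\xi$ have independent $N(0,\delta^2)$ coordinates, and define

$$m_\xi(x):=\ln f_0(x)+\xi^T\Psi(x),\qquad f_0(x):=1+\frac1{2n}\sum_{k=1}^n\sqrt{x^{(k)}}.$$

Write $P_g$ for the distribution of the whole sample when $\xi$ is drawn once, $m=m_\xi$, and the errors have density $g$.

**Definition 3.1** Two sequences of densities $g,\tilde g$ are *indistinguishable* if the total variation distance between $P_g$ and $P_{\tilde g}$ tends to zero.

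**Lemma 3.1** *If $g,\tilde g$ are indistinguishable, every estimator has worst-case risk at least $(\frac12-o(1))\|G-\tilde G\|$ over $\mathcal F\times\{g,\tilde g\}$. Moreover, every test satisfies*

$$\inf_{f\in\mathcal F}\mathbb P_{f,\tilde g}(\text{reject})\le\sup_{f\in\mathcal F}\mathbb P_{f,g}(\text{reject})+o(1). \tag{7}$$

**Proof** With probability tending to one, $\max_j|\xi_j|\le3\delta\sqrt\lambda$. On this event $e^{m_\xi}$ is within $C\lambda^{-1/2}$ of $f_0$ in $C^2(\Xi)$. It therefore shares with $f_0$ a negative definite Hessian, values in $(1,2)$, and tangent planes with positive slopes and intercepts. The infimum of these planes and $2\sum_kx^{(k)}$ extends it to a member of $\mathcal F$.

Conditioning on this event changes $P_g$ and $P_{\tilde g}$ by $o(1)$ in total variation, which proves (7). For the risk bound, integrate $\|\hat G-G\|+\|\hat G-\tilde G\|\ge\|G-\tilde G\|$ against the minimum of the two conditioned measures. □

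### 3.2. The Two Densities

For the rest of this section, and in Appendix A, set

$$\tau:=4/J,\qquad h:=(\tau/N)^{1/(n+4)},\qquad p:=c_0\delta^2/(\tau\lambda^4),$$

where $c_0>0$ is a sufficiently small constant. Since $N^{-2/(n+2)}\le\tau\le1$, we have

$$N^{-1}\le\delta\le\tau,\qquad h^{-n}\le N,\qquad Nh^n\delta^2/\tau=\lambda^{-2},\qquad h^4/\tau\ge r/4. \tag{8}$$

Choose $\omega\in[\lambda^2/\delta,\lambda^2/\delta+\pi]$ with $\cos\omega=0$. Define

$$b(t):=\frac{e^{-(|t|-1)_+/\tau}}{2+2\tau},\qquad\kappa(t):=p\{\varphi_{\delta/2}(t-1)+\varphi_{\delta/2}(t+1)\}, \tag{9}$$

$$g_0:=b*\varphi_\delta,\qquad g_\pm(t):=g_0(t)\pm\tfrac12\kappa(t)\cos\omega t.$$

Thus $g_0$ has a nearly flat top, two rounded corners and exponential tails. The oscillation is placed at the corners, where $\ln g_0$ has enough curvature to absorb it.

**Lemma 3.2**

*(a) The functions $g_\pm$ are smooth, strictly log-concave members of $\mathcal G(I)$.*

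*(b) Their distribution functions satisfy $\|G_+-G_-\|\ge cr\lambda^{-8}$.*

*(c) There is a random triple $(u,v,\mu)$, with $\mu\in\{0,1\}$ and the same law for both signs, such that*

$$g_\pm(t)=\mathbb E\left[\varphi_{\sqrt v}(t-u)\left(1\pm\tfrac12\mu\cos\omega t\right)\right]. \tag{10}$$

*The expression in brackets is always a density in $t$. Furthermore, $v\ge\delta^2/8$, $\mathbb E(1/v)\le C\lambda/\tau$ and $\mathbb P(\mu=1)=2p$.*

The proof is in Appendix A.

### 3.3. A Parity Argument

**Proposition 3.1** *The densities $g_+$ and $g_-$ are indistinguishable, uniformly in $I$.*

**Proof** Generate the errors through (10), and reveal all the triples $(u_i,v_i,\mu_i)$. This can only increase total variation distance. Call firm $i$ *marked* if $\mu_i=1$. Join two marked firms if some $\psi_j$ is positive at both of their input vectors, and call the connected components *clusters*. Two events have probability tending to one.

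First, every cluster has at most $\lambda$ members. Indeed, let $k=\lceil\lambda\rceil$. Counting spanning trees and using (8), the probability that some $k$ marked firms are connected is at most

$$\binom Nk k^{k-2}(2p)^k(Ch^n)^{k-1}\le h^{-n}(CNph^n)^k\le N(C\lambda^{-6})^k\to0.$$

Second,

$$Y_j:=\sum_i\delta^2\psi_j(x_i)/v_i\le16\lambda\quad\text{for all }j. \tag{11}$$

The summands are independent and lie in $[0,8]$, and $\mathbb EY_j\le C/\lambda\le1$. Hence $\mathbb Ee^{Y_j/8}\le e$, so (11) fails with probability at most $Ch^{-n}N^{-2}$.

Condition on inputs and triples for which both events hold. Let $Q$ be the joint law of $(\xi,z)$ when the factors $1\pm\frac12\mu_i\cos\omega\varepsilon_i$ are omitted. Relative to $Q$, the two densities of $z$ are

$$\Lambda_\pm(z)=\mathbb E_Q\Big[\prod_{i\text{ marked}}\big(1\pm\tfrac12\cos[\omega(z_i-m_\xi(x_i))]\big)\,\Big|\,z\Big].$$

The law $Q$ is Gaussian. Given $z$, the inverse covariance matrix of $\xi$ is

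$$\delta^{-2}\mathrm{Id}+\sum_i\Psi(x_i)\Psi(x_i)^T/v_i\ \preceq\ 17\lambda\delta^{-2}\mathrm{Id}.$$

Here we used (11) and $(a^T\Psi)^2\le\sum_ja_j^2\psi_j$. Given $z$, we may therefore write $\xi=\xi'+\sigma\zeta$, where $\sigma^2:=\delta^2/(17\lambda)$ and $\zeta$ is standard normal and independent of $\xi'$.

Condition also on $\xi'$. Distinct clusters involve disjoint coordinates of $\zeta$, so the expectation factors over clusters. The factor for a cluster $K$ has the form

$$F_\pm(K)=\mathbb E_\zeta\prod_{i\in K}\Big(1\pm\tfrac12\cos\{\theta_i-\omega\sigma\zeta^T\Psi(x_i)\}\Big)\ \ge\ 2^{-\lambda},$$

with the same numbers $\theta_i$ for both signs.

Expand the product over subsets $A\subset K$. Subsets of even size contribute equally to $F_+$ and $F_-$. For a subset of odd size, the product of cosines is an average of complex exponentials whose frequencies in $\zeta$ are $\omega\sigma V$, where

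$$V=\sum_{i\in A}e_i\Psi(x_i),\qquad e_i\in\{-1,1\}.$$

The coordinates of $V$ sum to $\sum_ie_i$, which is an odd integer. At most $2^n\lambda$ of them are nonzero, so $|V|^2\ge1/(2^n\lambda)$. Each exponential therefore has an expectation of modulus

$$\exp(-\omega^2\sigma^2|V|^2/2)\le e^{-c\lambda^2}.$$

It follows that $F_+(K)/F_-(K)\le1+2\cdot4^\lambda e^{-c\lambda^2}$. There are at most $N$ clusters. Multiplying over them and averaging over $\xi'$ gives $\Lambda_+\le(1+o(1))\Lambda_-$ uniformly in $z$. Both are probability densities, so their total variation distance tends to zero. □

## 4. RESULTS

### 4.1. Estimation Rates

**Theorem 4.1** *Under (A.1), for all sufficiently large $N$ and all $4\le I\le\infty$,*

$$c\left\{N^{-1/2}+\frac r{(\ln N)^8}\right\}\le R(N,I)\le C\{N^{-1/2}+r\},$$

*where $r$ is given by (2). One estimator attains the upper bound for all $I$ without knowing the input distribution. The lower bound remains valid when the error density is required to be smooth and strictly log-concave.*

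**Proof** The upper bound follows from (4) and Proposition 2.1. Lemmas 3.1 and 3.2 and Proposition 3.1 give the lower bound $cr\lambda^{-8}$. For the term $N^{-1/2}$, fix $f$ and compare normal errors with standard deviations $1$ and $1+cN^{-1/2}$. Both lie in $\mathcal G(4)$, and their Kolmogorov distance has order $N^{-1/2}$. For small $c$, Pinsker's inequality bounds the total variation distance of the samples by $1/2$. □

**Corollary 4.1** *We have $R(N,\infty)=O(N^{-1/2})$ if and only if $n\le2$. For fixed finite $I\ge4$, we have $R(N,I)=O(N^{-1/2})$ if and only if $n\le4$.*

Table I. Exponent of $1/N$ in the minimax risk, ignoring logarithms

| Number of inputs | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $I=\infty$ | 1/2 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| $I$ fixed and finite | 1/2 | 1/2 | 1/2 | 1/2 | 4/9 | 2/5 |

The construction also limits any attempt to repair the KS test. By (7), a test of $g=g_+$ that has level $\alpha$ for every technology has worst-case power at most $\alpha+o(1)$ against $g_-$. With three inputs and $I=\infty$, these distributions are at least $cN^{-2/5}(\ln N)^{-8}$ apart.

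In the other direction, suppose that $n=1$, or that $n\le3$ and $I$ is fixed and finite. Proposition 2.1 then gives $\mathbb E\|\bar G-G\|=o(N^{-1/2})$. The absolute residuals in the second half of the sample are conditionally iid with continuous distribution function $2\bar G-1$. A KS comparison of them with $2G-1$ therefore has the usual limiting null distribution.

**Remark** Concavity entered the proof only through (3) and the size $h^2$ of the admissible perturbations. If $m$ ranges instead over a Hölder ball of smoothness $\beta>0$ centered at zero, these become $Ca^{-n/\beta}$ and $h^\beta$. The same proof, with $m_\xi=\xi^T\Psi$, $h=(\tau/N)^{1/(n+2\beta)}$ and $\delta=h^\beta/\lambda$, gives Theorem 4.1 with

$$r=J^{n/(n+2\beta)}N^{-2\beta/(n+2\beta)},\qquad J=\min\{I,N^{\beta/(n+\beta)}\}.$$

For fixed finite $I$, root-$N$ estimation is then possible exactly when $\beta\ge n/2$. The familiar requirement that the regression function be estimable at rate $N^{-1/4}$ is thus necessary in this problem.

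### 4.2. Testing Normality

The null density $g_+$ above changes with $N$, whereas Allon *et al.* used a normal null. The next result shows that a threshold remains even for a fixed normal null. The alternatives are required to satisfy only (A.2).

**Theorem 4.2** *Assume (A.1), and consider the null hypothesis $g=\varphi$ with $f\in\mathcal F$ unknown.*

*(a) For each $\alpha\in(0,1)$ there are a constant $C_\alpha$ and a test of level $\alpha$ whose power is at least $1-\alpha$ for every $f\in\mathcal F$ and every $g$ satisfying (A.2) with*

$$\|G-\Phi\|\ge C_\alpha\big(N^{-1/2}+N^{-4/(n+4)}\big).$$

*(b) If $n\ge5$, there is a sequence of smooth densities $\tilde g$ satisfying (A.2) with*

$$\|\tilde G-\Phi\|\ge cN^{-8/(n+12)}(\ln N)^{-4}$$

*for which every test satisfies (7) with $g=\varphi$.*

*Consequently, uniform detection at Kolmogorov distance of order $N^{-1/2}$ is possible if and only if $n\le4$.*

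The proof is in Appendix B.

## 5. CONCLUSIONS

Leaving the technology unspecified limits what can be learned about the disturbances. For the symmetric log-concave errors considered here, root-$N$ accuracy survives with two inputs and is lost with three. Bounding the Fisher information extends it to four inputs and no further. Beyond these thresholds, neither a different entropic distance nor any other change of estimator can restore it uniformly.

Two gaps remain. Theorem 4.1 does not determine the logarithmic factor, and Theorem 4.2 does not determine the testing exponent when $n\ge5$. We also do not know whether a convex program can attain the rates in Theorem 4.1.

## APPENDIX A

This appendix proves Lemma 3.2.

**Proof of (a)** Since $\cos\omega=0$, each function $\varphi_{\delta/2}(t\mp1)\cos\omega t$ integrates to zero. Thus $g_\pm$ are even and integrate to one. By symmetry it suffices to consider $t=1+\delta y\ge0$.

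The function $\ln b$ is Lipschitz with constant $1/\tau\le1/\delta$. Hence

$$cb\le g_0\le Cb,\qquad|g_0^{(k)}|\le C\delta^{-k}g_0\quad(k=1,2).$$

In particular $g_0(t)\ge ce^{-|y|}$, so $T(t):=e^{-y^2}/g_0(t)\le C$.

Let $W:=-\ln b$, and consider the density $\pi_t(u):=b(u)\varphi_\delta(t-u)/g_0(t)$. Differentiation gives

$$-(\ln g_0)'(t)=\mathbb E_{\pi_t}W'(u),\qquad-(\ln g_0)''(t)=\delta^{-2}\mathrm{Cov}_{\pi_t}(W'(u),u).$$

The function $W'$ is nondecreasing and jumps by $1/\tau$ at $1$. Therefore

$$-(\ln g_0)''(t)\ge\frac1{\tau\delta^2}\iint_{u'\le1<u}(u-u')\pi_t(u)\pi_t(u')\,du\,du'.$$

If $y\ge0$, restrict the integral to $u\in[t+\delta,t+2\delta]$ and $u'\in[1-\delta,1]$. If $y<0$, restrict it to $u\in(1,1+\delta]$ and $u'\in[t-2\delta,t-\delta]$. In both cases $u-u'\ge\delta$. On the interval defined by $t$ we have $\pi_t\ge c/\delta$, and on the interval adjacent to $1$ we have $\pi_t\ge cT(t)/\delta$. Thus

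$$-(\ln g_0)''\ge cT/(\tau\delta). \tag{12}$$

Write $g_\pm=g_0(1\pm w)$, where $w(t):=\kappa(t)\cos(\omega t)/(2g_0(t))$. For $k=0,1,2$ we have $|\kappa^{(k)}|\le Cp\delta^{-1-k}e^{-y^2}$, and hence $|w^{(k)}|\le Cp\delta^{-1}\omega^kT$. By the choice of $p$,

$$|w|\le Cc_0\lambda^{-4}\le\tfrac12,\qquad|w''|+(w')^2\le Cc_0T/(\tau\delta).$$

In particular $g_\pm>0$. Since $|(\ln(1\pm w))''|\le2|w''|+4(w')^2$, inequality (12) gives strict log-concavity for small $c_0$.

By Jensen's inequality, the information of $g_0$ is at most $\int b(W')^2\le1/\tau$. Also $\int g_0(w')^2\le Cc_0/\tau$. The information of $g_\pm$ is therefore at most

$$3/\tau+12\int g_0(w')^2\le4/\tau=J\le I.$$

Finally, $g_\pm(0)=(1+o(1))/(2+2\tau)\in[1/5,1]$. □

**Proof of (b)** On $[1,1+\pi/\omega]$, the function $\cos\omega t$ has constant sign and $\kappa\ge cp/\delta$. Integrating $g_+-g_-$ over this interval and using (8) gives

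$$\|G_+-G_-\|\ge\frac{cp}{\delta\omega}\ge\frac{ch^4}{\tau\lambda^8}\ge cr\lambda^{-8}.\qquad\square$$

**Proof of (c)** The identity $\int_0^\infty s^{-1/2}e^{-a/s-a's}ds=\sqrt{\pi/a'}\,e^{-2\sqrt{aa'}}$ gives

$$\int_0^\infty\varphi_{\sqrt{2\tau s}}(t+s)\,ds=e^{-t_+/\tau}.$$

Hence $b$ is the density of $B$ when $(B,S,S')$ has joint density

$$\frac{\varphi_{\sqrt{2\tau s}}(t-1+s)\,\varphi_{\sqrt{2\tau s'}}(t+1-s')}{2+2\tau},\qquad s,s'>0.$$

Each of $S,S'$ has marginal density at most $1/2$. Given both, $B$ is normal with variance at least $\tau\min(S,S')$.

Let $Z_1,Z_2$ be further independent standard normal variables. Then $g_0$ is the density of $B+\delta_1Z_1+\delta_2Z_2$, where $\delta_1^2=7\delta^2/8$ and $\delta_2^2=\delta^2/8$. We split this density according to the event $A:=\{\min(S,S')\le\delta^2/\tau\}$, whose probability is at most $\delta^2/\tau$.

Outside $A$, take $(u,v)$ to be the mean and variance of this sum given $(S,S')$, and set $\mu=0$. Then $v\ge\delta^2$, and the contribution to $\mathbb E(1/v)$ is at most

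$$\frac2\tau\mathbb E\frac{1\{S>\delta^2/\tau\}}S\le\frac{\ln(\tau/\delta^2)+2}\tau\le\frac{C\lambda}\tau.$$

For $s\le\delta^2/\tau\le\delta$, the law $N(1-s,2\tau s)$ gives probability at least $c$ to $[1-3\delta,1]$. Therefore

$$\mathbb P(A,\ B\in[1-3\delta,1])\ge c\delta^2/\tau,$$

and the same holds for the reflected interval. Moreover, $\varphi_{\delta_1}(t-u)\ge c\varphi_{\delta_2}(t-1)$ for all $t$ when $|u-1|\le3\delta$. The sub-density of $B+\delta_1Z_1$ on $A$ thus equals

$$p\{\varphi_{\delta_2}(t-1)+\varphi_{\delta_2}(t+1)\}$$

plus a non-negative remainder. Convolve with $\varphi_{\delta_2}$. The displayed part becomes $\kappa$, and we assign it $\mu=1$, $u=\pm1$, $v=\delta^2/4$. The remainder becomes a normal location mixture, and we assign it $\mu=0$, $v=\delta^2/8$. Together these parts add at most $8/\tau$ to $\mathbb E(1/v)$. This proves (10). Its components are densities because $\cos\omega=0$. □

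## APPENDIX B

This appendix proves Theorem 4.2.

**Proof of (a)** Put $a:=N^{-2/(n+4)}$ and $e_N:=N^{-1/2}+a^2$. Let $\hat m$ minimize $\sum_{i\le N_1}\ln\cosh(z_i-m'(x_i))$ over $m'\in\mathcal M_a$. Define $\Delta,\hat G,\bar G$ as in Section 2.2. Here $\|\cdot\|_2$ is taken under the input distribution.

Suppose first that $\mathbb P(|\varepsilon|\le1)\ge1/2$, as is true under the null. The function $d\mapsto\mathbb E[\ln\cosh(\varepsilon-d)-\ln\cosh\varepsilon]$ is even and vanishes at zero. On $[-1,1]$ its second derivative lies between $4c_1$ and $1$, where $c_1:=1/(8\cosh^22)$. The loss

$$\ell:=c_1\{\ln\cosh(z-m'(x))-\ln\cosh\varepsilon\}$$

satisfies $|\ell|\le c_1|m'(x)-m(x)|\le1$. Using $e^{-\ell}\le1-\ell+\ell^2$, we get $\mathbb Ee^{-\ell}\le\exp(-c_1^2\|m'-m\|_2^2)$. Lemma 2.2, with constant penalty $\ln|\mathcal M_a|$, gives

$$\mathbb E\|\Delta\|_2^2\le Ca^2. \tag{13}$$

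Under the null, Taylor's formula gives $\|\bar G-\Phi\|\le\|\Delta\|_2^2$. Hence $\mathbb E\|\hat G-\Phi\|\le Ce_N$, and rejecting when $\|\hat G-\Phi\|>Ce_N/\alpha$ gives level $\alpha$.

Under an alternative, put $U:=G-\Phi$ and $\rho:=\|U\|$. Compare $g(t)$ with its averages over $[t,t+\sqrt\rho]$ and $[t-\sqrt\rho/12,t]$. Monotonicity and $|\varphi'|\le1$ give, almost everywhere,

$$U'\ge-3\sqrt\rho\ \text{ on }[0,\infty),\qquad U'\le25\sqrt\rho\ \text{ on }[\sqrt\rho/12,\infty).$$

Choose $t_0\ge0$ with $|U(t_0)|=\rho$. If $U(t_0)=\rho$, let $t_1:=t_0+\sqrt\rho/6$. Otherwise $U(0)=0$ forces $t_0\ge\sqrt\rho/3$, and we let $t_1:=t_0$. In both cases $t_1\ge\sqrt\rho/6$ and $|U(t_1)|\ge\rho/2$. Furthermore,

$$|U(t_1+d)-U(t_1)|\le25\sqrt\rho\,|d|\quad\text{for all }d.$$

This follows from the derivative bounds if $|d|\le\sqrt\rho/12$, and from $\|U\|=\rho$ otherwise. Evaluating $\bar G-\Phi$ at $t_1$ yields

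$$\|\bar G-\Phi\|\ge\rho/2-25\sqrt\rho\,\|\Delta\|_2-\|\Delta\|_2^2\ge\rho/4-626\|\Delta\|_2^2.$$

The power claim follows from (4), (13) and Markov's inequality.

If instead $\mathbb P(|\varepsilon|\le1)<1/2$, then (A.2) implies $\bar G(1)-\bar G(-1)<1/2$ whatever $\hat m$ may be. Thus $\|\bar G-\Phi\|\ge0.09\ge\rho/6$, since $\rho\le1/2$, and (4) suffices. □

**Proof of (b)** Use Section 3.1 with $h:=N^{-2/(n+12)}$. Define $\kappa$ by (9), now with $p:=c_0\delta^2/\lambda$. Choose $\omega\in[\lambda/\delta,\lambda/\delta+\pi]$ with $\cos\omega=0$, and put

$$\tilde g(t):=\varphi(t)+\kappa(t)\cos\omega t=:\varphi(t)(1+w(t)).$$

At $t=1+\delta y\ge0$, the first two derivatives of the added term are bounded by $Cc_0e^{-y^2}$ and $C\omega e^{-y^2}$. Its first derivative vanishes at zero. Use the second bound on $[0,1/2]$ and the first on $[1/2,\infty)$. For small $c_0$ they give $\tilde g'(t)\le-t\varphi(t)/2$. Since $\tilde g$ is even, vanishes at infinity and integrates to one, it is a density satisfying (A.2). As in Lemma 3.2(b),

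$$\|\tilde G-\Phi\|\ge cp/(\delta\omega)\ge ch^4\lambda^{-4}.$$

For standard normal $\varepsilon$, we also have

$$\mathbb Ew(\varepsilon)=0,\qquad|w|\le\delta,\qquad\mathbb Ew(\varepsilon)^2\le\delta^3. \tag{14}$$

By Lemma 3.1, it remains to show that $\varphi$ and $\tilde g$ are indistinguishable. Let $k_j$ count the firms with $\psi_j(x_i)>0$. Since $n\ge5$, we have $Nh^{n+4}\to0$. A binomial tail bound and a union bound show that, with probability tending to one, all $k_j\le h^{-4}$, or equivalently $k_j\delta^2\le\lambda^{-2}$. Condition on such inputs.

Assign each firm an index $j$ with $\psi_j(x_i)\ge2^{-n}$. Color each index by its residue modulo $2$ in $\{0,1\}^n$, and give each firm the color of its index. We change the error density from $\varphi$ to $\tilde g$ one color at a time. It suffices to show that each of these $2^n$ steps changes the law of the sample by $o(1)$.

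In one step, reveal all $\xi_j$ of the other colors. Functions $\psi_j$ of the current color are positive on disjoint sets. The firms in these sets form independent blocks, and the remaining firms are unaffected. After subtracting known terms, the $k=k_j$ observations in block $j$ are

$$z_i=\xi_j\psi_j(x_i)+\varepsilon_i.$$

Let $Q$ be the joint law in this block when all its errors are normal. Let $\Pi_0$ and $\Pi_1$ be the products of $1+w(\varepsilon_i)$ over the firms of the block already changed and being changed, respectively. The block densities before and after the step, relative to $Q$, are

$$\Lambda=\mathbb E_Q[\Pi_0\mid z],\qquad\Lambda'=\mathbb E_Q[\Pi_0\Pi_1\mid z].$$

Expand $\Pi_0(\Pi_1-1)$ into products of distinct factors $w(\varepsilon_i)$. By (14) these products are orthogonal under $Q$. Those with at least two factors have total squared norm at most

$$\sum_{l\ge2}\binom kl\delta^{3l}\le Ck(k-1)\delta^6,$$

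and conditional expectation does not increase this norm.

Each term with one factor belongs to a firm of the current color. Given $z$, the error of that firm is normal with variance at least $4^{-n}(\delta^{-2}+k)^{-1}\ge c\delta^2$. Multiplying its conditional density by $\varphi_{\delta/2}(t\mp1)/\varphi(t)$ gives a normal density of variance at least $c\delta^2$, times a coefficient at most $C/\delta$. Integration against $p\cos\omega t$ therefore gives $|\mathbb E_Q[w(\varepsilon_i)\mid z]|\le e^{-c\lambda^2}$. Hence

$$\mathbb E_Q(\Lambda'-\Lambda)^2\le Ck(k-1)\delta^6+CN^2e^{-c\lambda^2}. \tag{15}$$

Next, $\ln\Pi_0\ge\sum w(\varepsilon_i)-k\delta^2$, where the sum is over the firms already changed. Hoeffding's inequality gives $Q(\Pi_0<3/4)\le e^{-c\lambda^2}$. If $\Lambda<1/2$, then $Q(\Pi_0<3/4\mid z)\ge1/3$. Thus $Q(\Lambda<1/2)\le3e^{-c\lambda^2}$.

Bound $(\sqrt{\Lambda'}-\sqrt\Lambda)^2$ by $2(\Lambda'-\Lambda)^2$ when $\Lambda\ge1/2$, and by $|\Lambda'-\Lambda|$ otherwise. The squared Hellinger distance for the block is then at most

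$$3\,\mathbb E_Q(\Lambda'-\Lambda)^2+Q(\Lambda<1/2),$$

which has the same order of bound as (15).

Squared Hellinger distance is subadditive over independent blocks, and $\mathbb E\sum_jk_j(k_j-1)\le CN^2h^n$. Averaged over the retained inputs, the squared distance for one step is therefore at most

$$CN^2h^n\delta^6+CN^4e^{-c\lambda^2}=C\lambda^{-6}+o(1).$$

Total variation distance is at most Hellinger distance, which completes the proof. □
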